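# The Disclosure Cost of Approximate Privacy in Predictive Analytics

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that profiles a user without learning her private attribute must tell her something about its model. Ioannidis et al. proved that, under perfect privacy and item-by-item disclosure, it must reveal every item bias exactly. They asked whether it can reveal less under $\epsilon$-privacy. We determine how much it must reveal. Consider $n$ items, $d$ latent features, bounded biases and Gaussian rating noise, and let $\Lambda=\log(n/\epsilon)$. The least information that an $\epsilon$-private protocol must disclose to retain a fixed fraction $\alpha\in(0,1)$ of the optimal statistical efficiency is

$$d\Lambda+(n-d)\,\frac d2\log\frac1{1-\alpha+\alpha e^{-2\Lambda/d}}\;\pm\;O(n+\Lambda^3).$$

The error is a constant number of bits per item whenever $\epsilon\ge e^{-n^{1/3}}$. The lower bound covers all one-round protocols, including those whose disclosure is randomized and depends jointly on all items. We also show that about $\log_2(n/\epsilon)$ bits of each bias suffice for a loss within a factor $1+1/n$ of the optimum.

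## 1 Introduction

A service that collects ratings in order to recommend films can often also infer the rater's gender or politics. The user can resist by distorting her ratings. To distort them in the right direction, however, she needs to know how her attribute affects each item, and this knowledge belongs to the service's proprietary model. Her privacy and the accuracy of her profile thus compete with the secrecy of the model.

Ioannidis, Montanari, Weinsberg, Bhagat, Fawaz and Taft [1] formalized this conflict for matrix factorization. In their *midpoint protocol* (MP), the service, called the *analyst*, announces the bias that the attribute induces on each item, and the user subtracts it from her rating. Their main theorem states that MP is perfectly private, that no perfectly private protocol is more accurate, and that any equally accurate one must reveal the biases too.

That theorem describes a single point of the tradeoff, at which the analyst gives up $n$ real numbers to infinite precision. It also treats only disclosures made separately for each item. The authors end by asking whether less disclosure, such as quantized biases, suffices when privacy holds up to a factor governed by $\epsilon$. We study the general form of this question: *how much must the analyst disclose, at given levels of privacy and accuracy?* Our contributions are as follows.

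- We extend the model of [1] to $\epsilon$-privacy and to joint, randomized disclosures, which we measure by mutual information (Section 4).
- We construct the *sketched midpoint protocol* and prove that its disclosure is minimal up to an additive $O(n+\Lambda^3)$ (Theorem 1). The analyst announces a random subspace, tilted toward its item profiles, and quantizes the biases only within that subspace.
- We answer the question of [1] within their class of disclosures. Quantized biases give $\epsilon$-privacy at a relative excess loss of $1/n$. For $d\ge5$ and $\epsilon\ge1/n$, no protocol with these guarantees saves more than a constant number of bits per item (Corollary 1).
- We obtain the same formula for concentrated privacy, with $\sqrt n/\epsilon$ in place of $n/\epsilon$. We also give a quantitative version of the minimal disclosure statement of [1] for arbitrary noise (Section 6).

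The matching bounds assume Gaussian noise and bounded biases, which the theorem of [1] does not require.

## 2 Related Work

**Disclosure by the Analyst.** The closest work is [1], and we know of no later resolution of its question. Raviv, Bitar and Yaakobi [2] and Deng et al. [3] study a server that retrieves the inner product of quantized weights with a user's data; an approximate version appears in [4]. As we do, they measure the server's leakage by mutual information. The user's leakage in [3] is the number of linear projections she reveals, and there is no hidden attribute or statistical estimation. Work on two-party differential privacy [5], including regression on vertically split data [6], protects individual records on both sides. It does not minimize the total information that one side releases.

**Privacy from Noise in the Data.** Our privacy condition is the likelihood ratio bound of differential privacy [7], imposed on a parameter of the data distribution as in the Pufferfish framework [8]. Counting the data's own randomness toward privacy is an idea found in [9]. The noise we use is derived from the Euclidean $K$-norm mechanism [10] through its classical representation as a Gaussian scale mixture (see [11] for the scalar case).

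**Subspaces and Entropy.** Dai, Rider and Liu [12] quantize a subspace by subspaces of another dimension. Our analyst faces a related problem in which the dimension itself has a price. We treat it with Chikuse's matrix angular central Gaussian law [13]. Our entropy bound uses the familiar method of integrating an estimation error over noise levels [14].

## 3 Technical Background

We recall the rating model and collect the standard facts used in the proofs. Logarithms are natural, $h$ is differential entropy, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Ratings and the Midpoint Protocol

The analyst holds item profiles $\mathcal V=(b,V)$. Here $b\in[-B,B]^n$ is the vector of biases and $V\in\mathbb R^{n\times d}$ has rank $d$. The user has a private feature $x_0\in\{-1,+1\}$, which she knows, and a latent profile $x\in\mathbb R^d$, which she does not. Her ratings are

$$r=Vx+x_0b+\sigma Z,\qquad Z\sim N(0,I_n).\tag{1}$$

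In MP the analyst discloses $b$, receives $r-x_0b$, and applies least squares. Its loss is $\sigma^2\operatorname{tr}(V^{\mathsf T}V)^{-1}$. Since least squares is minimax, no protocol has a smaller worst-case loss, even without a privacy constraint.

### 3.2 Smoothed Channels

A *smoothed channel* on $\mathbb R^N$ maps $\theta$ to the law $Q(\theta)$ of the output $y$ of a fixed Markov kernel applied to $\theta+Z$, where $Z\sim N(0,I_N)$. The density of $Q(\theta)$ with respect to $Q(0)$ is

$$p_\theta(y)=e^{-\|\theta\|^2/2}\,\mathbb E_0[e^{\langle\theta,Z\rangle}\mid y].$$

Hence, for almost every $y$, the function $\log p_\theta(y)+\|\theta\|^2/2$ is finite, smooth and convex in $\theta$. The score $s_\theta(y)=\nabla_\theta\log p_\theta(y)=\mathbb E_\theta[Z\mid y]$ therefore satisfies

$$\langle s_\theta(y),\theta'-\theta\rangle\le\log\frac{p_{\theta'}(y)}{p_\theta(y)}+\frac12\|\theta'-\theta\|^2.\tag{2}$$

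The Fisher information is $J(\theta)=\mathbb E_\theta[s_\theta s_\theta^{\mathsf T}]=\mathbb E_\theta[s_\theta Z^{\mathsf T}]$, and $0\preceq J(\theta)\preceq I$.

### 3.3 Three Tools

**De Bruijn's identity** (see [14]). If $\theta$ has a finite second moment and $G$ is an independent standard normal vector, then for $\tau>0$,

$$\tau\frac{d}{d\tau}h(\theta+\tau G)=\mathbb E\big\|\mathbb E[G\mid\theta+\tau G]\big\|^2.\tag{3}$$

**The van Trees inequality** (see [15]). Suppose the input $\theta$ of a smoothed channel has independent Laplace coordinates with scale $\lambda$ and arbitrary centers. Then every estimator satisfies

$$\mathbb E\|\hat\theta(y)-\theta\|^2\ge\operatorname{tr}\big(\mathbb EJ(\theta)+\lambda^{-2}I\big)^{-1}.\tag{4}$$

**Tilted subspaces** [13]. Let $A$ be positive definite on $\mathbb R^N$, and write $A_F$ for its compression to a subspace $F$. If $F_0$ is a uniformly random $k$-dimensional subspace, then $A^{-1/2}F_0$ has the following density with respect to the uniform law:

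$$f_A(F)=(\det A)^{k/2}(\det A_F)^{-N/2}.\tag{5}$$

## 4 Modeling the Cost of Disclosure

### 4.1 Learning Protocols

Following [1], a *learning protocol* $\mathcal R=(L,Y,\hat x)$ has three publicly known components. Each may be randomized, and messages lie in arbitrary standard Borel spaces.

**Disclosure.** The analyst sends $\ell=L(\mathcal V)$. Unlike [1], we do not require $L$ to act on each item separately.

**Obfuscation Scheme.** The user replies with $y=Y(r,x_0,\ell)$.

**Estimator.** The analyst computes $\hat x(y,\ell,\mathcal V)$.

We write $Q^\pm_\ell(\theta)$ for the law of $Y(\theta+\sigma Z,\pm1,\ell)$.

### 4.2 Privacy, Efficiency, and Extent

For measures $P,P'$, write $P\approx_\epsilon P'$ if $e^{-\epsilon}P'\le P\le e^\epsilon P'$.

**Definition 1.** A protocol is *$\epsilon$-private* if, for all $\mathcal V$ and $x$, and almost every $\ell$ drawn from $L(\mathcal V)$,

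$$Q_\ell^+(Vx+b)\approx_\epsilon Q_\ell^-(Vx-b).$$

We condition on $\ell$ because the analyst knows what it sent. For deterministic disclosures and $\epsilon=0$, this is the definition in [1].

**Definition 2.** A protocol is *$\alpha$-efficient* if, for all $\mathcal V$, $x$ and $x_0$,

$$\mathbb E\|\hat x-x\|^2\le\alpha^{-1}\sigma^2\operatorname{tr}(V^{\mathsf T}V)^{-1}.$$

Thus $\alpha=1$ means that the protocol is as accurate as MP.

**Definition 3.** The *disclosure extent* of a protocol is $\mathsf I(\mathcal R)=\sup I(\mathcal V;\ell)$, where the supremum is over all distributions of $\mathcal V$.

A disclosure with $K$ possible values has extent at most $\log K$. Public randomness can be included in $\ell$ at no cost. By data processing, a protocol that discloses less in the partial order of [1] has no larger extent.

## 5 A Near-Optimal Protocol

Fix $0<\epsilon\le1$, and define

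$$\Lambda=\log\frac n\epsilon,\qquad\Phi_k(\alpha)=\frac k2\log\frac1{1-\alpha+\alpha e^{-2\Lambda/k}},\qquad\mathsf D=d\Lambda+(n-d)\Phi_d(\alpha).$$

The *sketched midpoint protocol* (SMP), given in Algorithm 1, depends on a tilt $q$ and a dimension $m$. For a target efficiency $\alpha<1$, we take

$$q=\begin{cases}e^{-2\Lambda/d}&\text{if }d\ge\Lambda,\\ \max\{e^{-2\Lambda/d},\min(1,d^2/n)\}&\text{if }d<\Lambda,\end{cases}\qquad\mu=\frac{\alpha q}{1-\alpha+\alpha q},$$

$$c=1+\Big\lceil\frac2{1-\alpha}\Big\rceil,\qquad m=\min\{n,\;d+\lceil\mu(n-d)\rceil+c\}.$$

> **Algorithm 1: Sketched Midpoint Protocol**
>
> DISCLOSURE
> 1. Let $\Sigma=I+(1/q-1)P_V$, where $P_V$ projects onto the column space of $V$.
> 2. Draw a uniform $m$-dimensional subspace $F_0\subseteq\mathbb R^n$ and set $F=\Sigma^{1/2}F_0$.
> 3. Let the rows of $S\in\mathbb R^{m\times n}$ be an orthonormal basis of $F$, chosen by a public rule, with $S=I$ if $m=n$.
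> 4. Round each coordinate of $Sb$ to the nearest multiple of $\Delta=\sigma\epsilon/(2n)$, obtaining $z$. Disclose $\ell=(F,z)$.
>
> OBFUSCATION SCHEME
> 1. Draw $T$ with density proportional to $t^{(n-1)/2}e^{-2nt}$ on $[1,\infty)$, and independently $G\sim N(0,I_n)$.
> 2. Send $y=S\big(r+\sigma\sqrt{T-1}\,G\big)-x_0z$.
>
> ESTIMATOR
> 1. Output $\hat x=\arg\min_{u}\|y-SVu\|^2$.

**Theorem 1.** *Let $1\le d\le n$, $0<\epsilon\le1$ and $0<\alpha\le n/(n+1)$. Under the model (1), there is a constant $C$, depending only on $\alpha$ and $B/\sigma$, such that:*

1. *SMP is $\epsilon$-private.*
2. *SMP is $\alpha$-efficient, and its disclosure extent is at most $\mathsf D+C(n+\Lambda^3)$.*
3. *Every $\epsilon$-private, $\alpha$-efficient protocol has disclosure extent at least $\mathsf D-C(n+\Lambda^3)$.*

When $\Lambda=O(n^{1/3})$, the two bounds differ by a constant per item. If also $d\to\infty$, their ratio tends to one.

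The formula has two regimes. For $d\gg\Lambda$ we have $\Phi_d(\alpha)\sim\alpha\Lambda$. The latent item profiles are then too costly to describe, so the analyst chooses a nearly uniform subspace of dimension about $d+\alpha(n-d)$ and pays $\Lambda$ per dimension. For $d\ll\Lambda$ we have $\Phi_d(\alpha)\sim\frac d2\log\frac1{1-\alpha}$, which does not involve $\epsilon$. Here it is cheaper to describe the latent profiles coarsely, so that few combinations of the biases need high precision.

Taking $m=n$ gives the *quantized midpoint protocol* (QMP). Its disclosure is a deterministic rounding of each bias, so it reveals strictly less than MP in the sense of [1].

**Corollary 1.** *QMP is $\epsilon$-private, its loss is at most $1+1/n$ times that of MP, and it discloses one of at most $4nB/(\sigma\epsilon)+2$ values per item. If $d\ge5$ and $1/n\le\epsilon\le1$, every protocol with these privacy and loss guarantees has disclosure extent at least $n\log(n/\epsilon)-C'n$, where $C'$ depends only on $B/\sigma$.*

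### 5.1 Proof of Theorem 1

By rescaling the ratings, we assume that $\sigma=1$. The constant $C$ may change from line to line.

**Privacy.** The total noise $\xi=Z+\sqrt{T-1}\,G$ is distributed as $\sqrt T\,G$. Its variance is barely larger than that of $Z$, but its log-density is Lipschitz.

**Lemma 1.** *The log-density of $\xi$ is $2\sqrt n$-Lipschitz, and $\mathbb ET\le1+2/(3n)$.*

*Proof.* At a point of norm $\rho>0$, the density of $\xi$ is proportional to

$$\int_1^\infty t^{-1/2}e^{-\rho^2/(2t)-2nt}\,dt.$$

The logarithmic derivative in $\rho$ is $-\rho$ times the mean of $1/t$ under the normalized integrand. Taken over $(0,\infty)$, the integral equals $\sqrt{\pi/(2n)}\,e^{-2\sqrt n\rho}$, whose logarithmic derivative is $-2\sqrt n$. Conditioning on $t\ge1$ decreases the mean of $1/t$, which proves the first claim.

The log-density of $T$ has slope at most $-3n/2$ on $[1,\infty)$. So $T-1$ is stochastically dominated by an exponential variable of rate $3n/2$. ∎

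The rounding error $\delta=Sb-z$ satisfies $\|\delta\|\le\epsilon/(4\sqrt n)$, and

$$y=S\big(Vx+x_0S^{\mathsf T}\delta+\xi\big).$$

Changing $x_0$ shifts the vector in parentheses by at most $\epsilon/(2\sqrt n)$. Lemma 1 now gives the first statement, for every $m$ and $q$.

**Efficiency.** Given $\ell$, the error of least squares is $(SV)^+(x_0\delta+S\xi)$. Since $\|\delta\|^2+\mathbb ET\le1+1/n$,

$$\mathbb E\|\hat x-x\|^2\le(1+1/n)\,\mathbb E\operatorname{tr}(V^{\mathsf T}S^{\mathsf T}SV)^{-1}.\tag{6}$$

If $m=n$, this proves $\alpha$-efficiency, because $\alpha\le n/(n+1)$.

Suppose that $m<n$. Write $V=UR$, where $U$ has orthonormal columns, and put $M=U^{\mathsf T}S^{\mathsf T}SU$. Use an orthonormal basis that begins with the columns of $U$. Then $F^\perp=\Sigma^{-1/2}F_0^\perp$ is distributed as the row space of $[\sqrt qH_1,\,H_2]$, where $H_1,H_2$ are independent standard Gaussian matrices with $n-m$ rows and with $d$ and $n-d$ columns. By the Woodbury identity,

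$$M^{-1}=\big(I-qH_1^{\mathsf T}(qH_1H_1^{\mathsf T}+H_2H_2^{\mathsf T})^{-1}H_1\big)^{-1}=I+qH_1^{\mathsf T}(H_2H_2^{\mathsf T})^{-1}H_1.$$

The inverse Wishart matrix $(H_2H_2^{\mathsf T})^{-1}$ has mean $I/(m-d-1)$. The expectation on the right of (6) therefore equals

$$\Big(1+q\,\frac{n-m}{m-d-1}\Big)\operatorname{tr}(V^{\mathsf T}V)^{-1}.$$

We have $q(1-\mu)/\mu=(1-\alpha)/\alpha$ and $c<n$, so

$$q\,\frac{n-m}{m-d-1}\le\frac{1-\alpha}\alpha\cdot\frac{\mu(n-d)}{\mu(n-d)+c-1}\le\frac{1-\alpha}\alpha\Big(1-\frac{c-1}{2n}\Big)\le\frac{1-\alpha}\alpha-\frac1{\alpha n}.$$

The loss relative to MP is thus at most $(1+1/n)(1-1/n)/\alpha\le1/\alpha$.

**Disclosure of SMP.** The cubes of side $\Delta$ centered at the possible values of $z$ have disjoint interiors and lie in a ball of radius $(B+\Delta)\sqrt n$ in $\mathbb R^m$. Comparing volumes, the logarithm of their number is at most

$$m\log(1+B/\Delta)+\frac m2\log\frac{2\pi en}m\le m\Lambda+Cn.$$

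Next, $I(\mathcal V;F)$ is at most the largest relative entropy of the law of $F$ given $\mathcal V$ with respect to the uniform law. We compute it from (5) with $A=\Sigma^{-1}$. Here $\det A=q^d$, and

$$(\det A_F)^{-1}=\det\Sigma_{F_0}=\det\big(I_d+(1/q-1)U^{\mathsf T}P_{F_0}U\big),$$

where $P_{F_0}$ projects onto $F_0$. Since $\mathbb EP_{F_0}=(m/n)I$, Jensen's inequality gives

$$\mathsf I(\mathrm{SMP})\le m\Big(\Lambda+\frac d2\log q\Big)+n\,g(m/n)+Cn,\qquad g(t)=\frac d2\log\big(1+(1/q-1)t\big).\tag{7}$$

The function $g$ is concave and nondecreasing, and $g(\mu)=-\frac d2\log(1-\alpha+\alpha q)\le\Phi_d(\alpha)$. Hence

$$n\,g(m/n)\le n\Phi_d(\alpha)+g'(\mu)\big(d(1-\mu)+c+1\big),\qquad g'(\mu)=\frac d2(1/q-1)(1-\alpha+\alpha q).\tag{8}$$

*Case 1: $d\ge\Lambda$.* The first term of (7) vanishes. Also $1/q-1\le7\Lambda/d$, so $g'(\mu)\le4\Lambda$. Put $\omega=(1-\alpha)(1/q-1)$, for which $\frac d2\log(1+\omega)=\Lambda-\Phi_d(\alpha)$. Then

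$$d(1-\mu)g'(\mu)=\frac{d^2\omega}2\le\frac{d^2}2\log(1+\omega)+\frac{d^2\omega^2}4\le d\big(\Lambda-\Phi_d(\alpha)\big)+13\Lambda^2.$$

The extent is therefore at most $\mathsf D+C(n+\Lambda^2)$.

*Case 2: $d<\Lambda$.* Now $1/q-1\le n/d^2$, so the term containing $g'(\mu)$ in (8) is at most $Cn$. The first term of (7) vanishes unless $q\le d^2/n$. In that event $n\mu\le d^2/(1-\alpha)$, so $m\le Cd^2$ and the term is at most $C\Lambda^3$. Finally, $n\Phi_d(\alpha)\le\mathsf D$ because $\Phi_d(\alpha)\le\Lambda$. This proves the second statement.

**Minimal Disclosure.** We first show that a smoothed channel with large Fisher information can be nearly constant only on a very small set. Each direction with Fisher information of constant order reduces the log-volume of the set by about $\Lambda$. The set may be disconnected, as it is when the user reports her ratings modulo a lattice, so a local expansion would not suffice.

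**Lemma 2.** *Let $Q$ be a smoothed channel on $\mathbb R^N$, with $N\le n$. Let $\mathcal C$ be contained in a ball of radius $2B\sqrt n$, and suppose that $Q(t)\approx_{6\epsilon}Q(t')$ for all $t,t'\in\mathcal C$. Then every random vector $\theta\in\mathcal C$ with a density satisfies*

$$h(\theta)\le C_0n-8\,\mathbb E\log\det\big(I+e^{\Lambda/8}J(\theta)\big),$$

*where $C_0$ depends only on $B$.*

*Proof.* Fix $\tau\in(e^{-\Lambda},1)$ and put $u=\max(\tau,e^{-\Lambda}/\tau)^{1/4}$. Let $G,G'$ be standard normal vectors, independent of each other and of $\theta$. Set $X_\tau=\theta+\tau G$ and $\hat G=\mathbb E[G\mid X_\tau]$. We will bound $\mathbb E\|\hat G\|^2$ from below and then integrate (3).

Let $\Pi=\Pi(\theta)$ project onto the eigenvectors of $J=J(\theta)$ with eigenvalue at least $u$. The symmetric matrix $A=u^3J^+\Pi$ satisfies $JA=u^3\Pi$ and $0\preceq A\preceq u^2I$. Define

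$$Z=AG+(I-A^2)^{1/2}G',$$

which is standard normal given $\theta$. Let $y$ be the output of the channel's kernel at $\theta+Z$, and let $s=s_\theta(y)$. Finally, using fresh randomness, draw $\theta'$ from the conditional law of $\theta$ given $X_\tau$.

The density $p_t(y)$ is continuous in $t$, and $\mathcal C$ has a countable dense subset. So, outside a single $Q(0)$-null set of outputs, $\log(p_{t'}(y)/p_t(y))\le6\epsilon$ for all $t,t'\in\mathcal C$. The law of $y$ is absolutely continuous with respect to $Q(0)$, and therefore

$$\mathbb E\log\frac{p_{\theta'}(y)}{p_\theta(y)}\le6\epsilon=6ne^{-\Lambda}.\tag{9}$$

We also have

$$\mathbb E[\theta'-\theta\mid\theta,G,y]=\tau(G-\hat G),\qquad\mathbb E\|\theta'-\theta\|^2=2\tau^2\,\mathbb E\|G-\hat G\|^2\le2n\tau^2.$$

Taking expectations in (2) and dividing by $\tau$ gives

$$\mathbb E\langle s,G-\hat G\rangle\le6ne^{-\Lambda}/\tau+n\tau\le7nu^4.\tag{10}$$

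For fixed $\theta$, expand $\mathbb E[s\mid\theta,Z]$ in Hermite polynomials of $Z$, using an eigenbasis of $A$. The constant term is zero, the linear term is $JZ$, and the total squared $L^2$ norm is at most $n$. Conditioning on $G$ sends the polynomial with multi-index $(k_i)$ to the same polynomial of $G$, multiplied by $\prod_i a_i^{k_i}$, where the $a_i$ are the eigenvalues of $A$. This factor is at most $u^4$ in degrees two and higher. Thus

$$\mathbb E[s\mid\theta,G]=u^3\Pi G+\zeta,\qquad\mathbb E\|\zeta\|^2\le nu^8.$$

Since $G-\hat G$ is a function of $(\theta,G)$, inequality (10) and Cauchy–Schwarz yield $\mathbb E\langle\Pi G,G-\hat G\rangle\le8nu$. As $\Pi$ is independent of $G$,

$$\mathbb E\|\hat G\|^2\ge2\,\mathbb E\langle\Pi G,\hat G\rangle-\mathbb E\|\Pi G\|^2\ge\mathbb E\operatorname{tr}\Pi-16nu.\tag{11}$$

Integrate (11) against $d\tau/\tau$ over $(e^{-\Lambda},1)$. The integral of $u$ is at most $8$. An eigenvalue $\kappa$ of $J$ is counted by $\Pi$ when $e^{-\Lambda}\kappa^{-4}\le\tau\le\kappa^4$, so it contributes

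$$(\Lambda+8\log\kappa)_+\ge8\log(1+e^{\Lambda/8}\kappa)-8\log2.$$

By (3),

$$h(\theta)\le h(X_{e^{-\Lambda}})\le h(X_1)+134n-8\,\mathbb E\log\det(I+e^{\Lambda/8}J).$$

The Gaussian maximum entropy bound gives $h(X_1)\le\frac n2\log\big(2\pi e(1+4B^2)\big)$, and the lemma follows. ∎

The next lemma is the lower bound in a form whose constants stay bounded as $\alpha\to1$.

**Lemma 3.** *Let $\mathcal R$ be $\epsilon$-private and $\alpha$-efficient, with $0<\alpha\le1$. There is a constant $C_1$, depending only on $B$, such that*

$$\mathsf I(\mathcal R)\ge d\Lambda-C_1n\log(e/\alpha),\tag{12}$$

*and, for every integer $1\le k\le d-1$,*

$$\mathsf I(\mathcal R)\ge(d-k-1)\Lambda+(n-d+k)\Phi_k(\alpha)-C_1n\log(e/\alpha).\tag{13}$$

*Proof.* We may assume that $\mathsf I(\mathcal R)<\infty$, which ensures that the conditional laws to which we apply Lemma 2 have densities. Put $j=k+1$.

Draw three independent objects: $b$ uniform on $[-B,B]^n$, a uniform matrix $V=U$ with orthonormal columns, and $x$ from the product $\pi$ of centered Laplace laws of scale $\lambda$. We will let $\lambda\to\infty$. We take it large enough that

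$$\lambda^{-2}\le e^{-\Lambda/8},\qquad\eta:=nB/\lambda\le\epsilon,\qquad\alpha_\lambda:=\alpha e^{-\eta}-\lambda^{-2}>0.$$

Note that $x$ is independent of $(b,U,\ell)$.

For $x_0=+1$, the mean square errors of the $d$ coordinates of $\hat x$ sum to at most $d/\alpha$. Fix $j$ coordinates whose errors sum to at most $j/\alpha$. Write $x=(x',x'')$ and $U=[U',U'']$, with double primes on these coordinates. Let $W$ be the orthogonal complement of the columns of $U'$, and set

$$b=U'b'+b''\quad(b''\in W),\qquad w=U''x'',\qquad F=\operatorname{col}(U'')\cap w^\perp.$$

By the chain rule,

$$I(b,U;\ell)\ge I(b';\ell\mid U,b'')+I(b'',U'',x'';\ell\mid U').$$

The last term is at least $I(w-b'',b'',F;\ell\mid U')$. Applying the chain rule again,

$$\mathsf I(\mathcal R)\ge\underbrace{I(b';\ell\mid U,b'')}_{I_1}+\underbrace{I(b'';\ell\mid U',w-b'')}_{I_2}+\underbrace{I(F;\ell\mid U',b'',w)}_{I_3}.\tag{14}$$

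*Step 1: the biases along $U'$.* Fix $(U,b'',\ell)$. Consider the smoothed channel on $\mathbb R^{d-j}$ that, on input $t$, outputs $(v,y)$, where $v\sim\pi$ and $y\sim Q_\ell^+(Uv+U't+b'')$. For the profile $\tilde x=v+(b',0)$ we have

$$U\tilde x+b=Uv+2U'b'+b'',\qquad U\tilde x-b=Uv-b''.$$

By privacy and Fubini's theorem, the output law at $t=2b'$ is almost surely $\approx_\epsilon$ the law of $(v,y)$ with $y\sim Q_\ell^-(Uv-b'')$. The latter does not depend on $b'$. So Lemma 2 applies to the conditional law of $\theta=2b'$. The Fisher information at that point is

$$H=\mathbb E_v\big[U'^{\mathsf T}J_\ell(U\tilde x+b)\,U'\big],$$

where $J_\ell$ is the Fisher information of $Q_\ell^+$.

For fixed $(b,U,\ell)$, apply (4) to the estimation of $\tilde x'$, with $\tilde x''$ revealed to the estimator. The loss is at least $\operatorname{tr}(H+\lambda^{-2}I)^{-1}$. Since $\tilde x$ is independent of $\ell$ given $(b,U)$, efficiency bounds the expectation of this trace by $d/\alpha$. Using $\log t\ge\log\alpha-\alpha/t$, we get

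$$8\,\mathbb E\log\det(I+e^{\Lambda/8}H)\ge(d-j)\Lambda+8\,\mathbb E\log\det(H+\lambda^{-2}I)\ge(d-j)\Lambda-8d\log(e/\alpha).$$

Doubling a vector does not decrease its entropy, so

$$I_1\ge h(b'\mid U',b'')+(d-j)\Lambda-C_0n-8d\log(e/\alpha).\tag{15}$$

If $j=d$, this holds trivially, with the entropy term equal to zero.

Step 1 is also valid for $j=0$. In that case $h(b'\mid U,b'')=n\log(2B)-h(b''\mid U)$ and $h(b''\mid U)\le\frac n2\log\big(2\pi e(1+B^2)\big)$. This proves (12). We return to $j=k+1$.

*Step 2: the remaining biases.* Fix $(U',\ell)$ and define smoothed channels on $W$ by

$$\bar Q^\pm(t)=\mathbb E_{x'}\,Q_\ell^\pm(U'x'+t).$$

Since $\|b'\|_1\le nB$, shifting $x'$ by $\pm b'$ changes its density by a factor of at most $e^\eta$. The law of $y$ given $(b,U,\ell,x'')$ and $x_0=\pm1$ is therefore $\approx_\eta\bar Q^\pm(w\pm b'')$. By privacy, almost surely,

$$\bar Q^+(w+b'')\approx_{3\epsilon}\bar Q^-(w-b'').$$

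Once we also condition on $w-b''$, the right side is fixed. So Lemma 2 applies to $\theta=w+b''=(w-b'')+2b''$.

Let $J$ be the Fisher information of $\bar Q^+$ at $w+b''$. It is a function of $(U',b'',w,\ell)$. By concavity, $8\log(1+e^{\Lambda/8}t)\ge\Lambda t$ on $[0,1]$. Hence

$$I_2\ge h(b''\mid U')-\gamma_\lambda+\Lambda\,\mathbb E\operatorname{tr}J-C_0n,\qquad\gamma_\lambda:=I(b'';w-b''\mid U').\tag{16}$$

We claim that $\gamma_\lambda\to0$. Identify $W$ with $\mathbb R^{n-d+j}$ by an isometry depending on $U'$. Then $w=\lambda w_1$, where $w_1$ is independent of $(U',b)$ and has a fixed spherically symmetric law. Its radius has a bounded density and finite second and logarithmic moments, so $h(w_1)$ is finite. We have $\gamma_\lambda\le h(w_1-b''/\lambda)-h(w_1)$. The claim follows because $\|b''\|\le B\sqrt n$ and entropy is upper semicontinuous under convergence in mean square.

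*Step 3: the latent profiles.* For fixed $(b,U,\ell)$, apply (4) to the channel $x''\mapsto\bar Q^+(U''x''+b'')$. By the comparison in Step 2, the analyst's estimate of $x''$ has average loss at most $e^\eta j/\alpha$ under this channel. The inequality $\operatorname{tr}X^{-1}\ge j^2/\operatorname{tr}X$ and Jensen's inequality give

$$\frac{e^\eta j}\alpha\ge\frac{j^2}{\mathbb E\operatorname{tr}(U''^{\mathsf T}JU'')+j\lambda^{-2}},\qquad\text{that is,}\qquad\mathbb E\operatorname{tr}(U''^{\mathsf T}JU'')\ge j\alpha_\lambda.\tag{17}$$

Thus $J$ must either have large trace, which is charged in (16), or be aligned with $U''$. We now charge for the alignment.

Given $(U',b'',w)$, rotation invariance shows that $F$ is a uniform $k$-dimensional subspace of $W\cap w^\perp$, a space of dimension $N=n-d+k$. Put $q_k=e^{-2\Lambda/k}$, and let $A$ be the compression of $I-(1-q_k)J$ to that space. Then $f_A$ in (5) is a probability density for $F$, determined by $(U',b'',w,\ell)$. Nonnegativity of relative entropy gives

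$$I_3\ge\mathbb E\log f_A(F)=\frac k2\,\mathbb E\log\det A-\frac N2\,\mathbb E\log\det A_F.$$

Since $\log(1-(1-q_k)t)\ge t\log q_k$ on $[0,1]$, the first term is at least $-\Lambda\,\mathbb E\operatorname{tr}J$. For the second, we use $F\subseteq\operatorname{col}(U'')$, $I-J\succeq0$ and (17):

$$\mathbb E\operatorname{tr}A_F\le kq_k+(1-q_k)j(1-\alpha_\lambda)\le j(1-\alpha_\lambda+\alpha_\lambda q_k).$$

Jensen's inequality gives $\mathbb E\log\det A_F\le k\log(\mathbb E\operatorname{tr}A_F/k)$, and $k\log(j/k)\le1$. Hence

$$I_3\ge-\Lambda\,\mathbb E\operatorname{tr}J+N\Phi_k(\alpha_\lambda)-N/2.\tag{18}$$

Insert (15), (16) and (18) into (14). The terms in $\operatorname{tr}J$ cancel, and the two entropies sum to $h(b)=n\log(2B)$. Letting $\lambda\to\infty$ proves (13). ∎

It remains to choose $k$. If $d=1$, the third statement follows from (12), since $\Phi_1(\alpha)\le\frac12\log\frac1{1-\alpha}$. Otherwise take $k=\min(d-1,\lceil n/\Lambda\rceil)$, so that $(k+1)\Lambda\le n+2\Lambda$. If $k=d-1$, then

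$$\Phi_k(\alpha)\ge\frac kd\,\Phi_d(\alpha)\ge\Phi_d(\alpha)-\frac12\log\frac1{1-\alpha}.$$

If instead $k\ge n/\Lambda$, we use the bounds $-\alpha t\le\log(1-\alpha+\alpha e^{-t})\le-\alpha t+t^2/8$ given by Jensen's inequality and Hoeffding's lemma. They yield

$$\Phi_k(\alpha)\ge\alpha\Lambda-\frac{\Lambda^2}{4k}\ge\Phi_d(\alpha)-\frac{\Lambda^3}{4n}.$$

In both cases the right side of (13) is at least $\mathsf D-C(n+\Lambda^3)$. ∎

### 5.2 Proof of Corollary 1

Privacy was proved above for every $m$, and the loss bound is (6) with $S=I$. Each rounded bias takes at most $2B/\Delta+2$ values.

For the lower bound, apply (13) with $k=4$ and $\alpha=n/(n+1)$. Since $e^{\Lambda/2}\le n$,

$$\Lambda-\Phi_4(\alpha)=2\log\big(\alpha+(1-\alpha)e^{\Lambda/2}\big)\le2\log2.$$

The extent is thus at least $(n-1)\Lambda-O(n)$. This suffices because $\Lambda\le2\log n\le n$. ∎

## 6 Extensions

We now vary the privacy notion and then the noise distribution.

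### 6.1 Concentrated Privacy

Let $D_a$ denote the Rényi divergence of order $a$. Following Bun and Steinke [16], we may weaken $P\approx_\epsilon P'$ to the requirement

$$\max\{D_a(P\|P'),D_a(P'\|P)\}\le a\epsilon^2/2\qquad\text{for all }a>1.\tag{19}$$

The rating noise then provides enough protection by itself. We modify SMP by setting $T=1$ and $\Delta=\sigma\epsilon/(2\sqrt n)$, and by rounding each coordinate of $Sb$ independently and without bias to an adjacent grid point.

**Theorem 2.** *If privacy is defined through (19), Theorem 1 holds for the modified protocol with $\Lambda=\log(\sqrt n/\epsilon)$ throughout.*

The proof is in Appendix A. For fixed $\epsilon$ and $\alpha$, and $d\gg\log n$, a pointwise bound on the likelihood ratio therefore costs asymptotically twice as much disclosure as concentrated privacy.

### 6.2 Arbitrary Noise

Letting $\epsilon\to0$ in (12) shows that perfect privacy requires infinite disclosure extent at every positive efficiency, even for joint and randomized disclosures. For non-Gaussian noise we do not have matching bounds. However, the periodicity argument of [1] can be made quantitative.

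**Proposition 1.** *Let $n=d$, let the noise in (1) have any fixed distribution, and let $\mathcal R$ be $\epsilon$-private with $0\le\epsilon\le1$. Suppose that the disclosures for $(b,V)$ and $(\tilde b,\tilde V)$ are at total variation distance $1-p$, where $p>0$ and $b\ne\tilde b$. Then the worst-case loss at $(b,V)$ is at least*

$$\frac{p\,\|V^{-1}(\tilde b-b)\|^2}{4e^3\epsilon^2},$$

*and is infinite if $\epsilon=0$.*

*Proof.* Let $\nu$ be the minimum of the two laws of $\ell$, a measure of mass $p$. Put $M^\pm(t)=\nu(d\ell)\,Q_\ell^\pm(t)(dy)$. Both $V$ and $\tilde V$ are invertible, so privacy gives, for every $t\in\mathbb R^n$,

$$M^+(t)\approx_\epsilon M^-(t-2b)\approx_\epsilon M^+\big(t+2(\tilde b-b)\big).$$

For $\epsilon>0$, iterate this $K=\lceil1/(2\epsilon)\rceil$ times. With $v=2KV^{-1}(\tilde b-b)$, we obtain $M^+(b)\approx_3M^+(b+Vv)$. For $x_0=+1$, the losses at $x=0$ and $x=v$ therefore sum to at least

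$$e^{-3}\int\big(\|\hat x\|^2+\|\hat x-v\|^2\big)\,dM^+(b)\ge e^{-3}p\,\|v\|^2/2.$$

The larger loss is at least half of this. A $0$-private protocol is $\epsilon$-private for every $\epsilon>0$, which gives the last claim. ∎

The minimal disclosure statement of [1] is the case $\epsilon=0$, $p=1$. Indeed, if an item-by-item disclosure confuses two items with different biases and nonzero latent profiles, adding the same $d-1$ generic items to each produces such a pair.

## 7 Conclusion

For Gaussian ratings and $\epsilon\ge e^{-n^{1/3}}$, we have determined the tradeoff between privacy, accuracy and disclosure to within a constant number of bits per item. That constant remains unknown, and it matters when $d$ is small. Our lower bound also relies on the disclosure being made before the user speaks, so it leaves open whether further rounds of interaction reduce the cost. A third question is whether the partial feedback model of [1], in which the set of rated items is itself revealing, admits a similar formula.

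## Appendix A: Optimality under Concentrated Privacy

We prove Theorem 2, again with $\sigma=1$. Now $e^{-\Lambda}=\epsilon/\sqrt n$.

**The Protocol.** The rounding error satisfies $\|\delta\|\le\Delta\sqrt n=\epsilon/2$. Given $\ell$, the two laws of $y$ are Gaussian with identity covariance and means at most $\epsilon$ apart, so (19) holds. Given $F$, we have $\mathbb E[\delta\delta^{\mathsf T}]\preceq(\Delta^2/4)I\preceq I/n$, so (6) holds. The volume comparison, with radius $(B+2\Delta)\sqrt n$, again bounds the logarithm of the number of values of $z$ by $m\Lambda+Cn$. The rest of the proof of the second statement is unchanged.

**Optimality.** We use two facts from [16]. First, $P\approx_\epsilon P'$ implies (19). Second, if consecutive laws in a chain of $k$ steps satisfy (19), then the endpoints satisfy it with $k\epsilon$ in place of $\epsilon$. In addition, (19) is preserved by mixing with common weights, whether or not the mixing variable is output, because $e^{(a-1)D_a}$ is jointly convex. Steps 1 and 2 of Lemma 3 therefore produce sets $\mathcal C$ on which any two output laws satisfy (19) with $6\epsilon$. It suffices to prove Lemma 2 under this hypothesis.

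The hypothesis was used only for (9). Suppose first that $u^4\le1/2$. Then

$$I(y;G\mid\theta)\le I(Z;G\mid\theta)=-\tfrac12\,\mathbb E\log\det(I-A^2)\le n.$$

Given $(\theta,G)$, the output $y$ is independent of $\theta'$. Condition on $(\theta,G,\theta')$ and apply the variational inequality $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$, with $P$ the conditional law of $y$, $Q=Q(\theta)$ and $f=a\log(p_{\theta'}/p_\theta)$. Averaging gives

$$a\,\mathbb E\log\frac{p_{\theta'}(y)}{p_\theta(y)}\le I(y;G\mid\theta)+(a-1)\,\mathbb ED_a\big(Q(\theta')\,\|\,Q(\theta)\big)\le n+18a(a-1)\epsilon^2.$$

With $a=1+\sqrt n/\epsilon$, the expected log-likelihood ratio is at most $19\epsilon\sqrt n=19ne^{-\Lambda}$. This is (9) with $19$ in place of $6$, and it yields (11) with $42$ in place of $16$. If $u^4>1/2$, the resulting bound $\mathbb E\|\hat G\|^2\ge\mathbb E\operatorname{tr}\Pi-42nu$ holds trivially, because its right side is negative. Lemma 2 follows with a larger $C_0$, and the rest of the proof applies as written. ∎
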